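# Minimal Bandwidth of the Attitude Observer on SO(3) with Time-Varying Reference Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the bandwidth that the explicit complementary attitude and gyro bias observer needs for almost global convergence when the reference directions move. The weighted matrix of reference directions is assumed to have uniformly separated eigenvalues. Let $d$ bound its rate of change, $\ell\le d$ the rates of its eigenvalues, and $B$ the angular speed of the body. Gamagedara, Lee and Chang obtained local exponential stability under a gain condition that does not involve $B$. We show that, among the gains satisfying their condition, the least bandwidth $k_R+\sqrt{k_\gamma}$ giving almost global convergence for all such motions is of order
$$d+(dB)^{1/2}+(\ell B^2)^{1/3}.$$
The lower bound comes from smooth periodic motions along which the noise-free observer has an exponentially stable false solution. For any fixed gains and large $B$, the largest tolerable $d$ is of order $B^{-2}$ in general, and of order $B^{-1}$ when the references rotate rigidly.

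## I. Introduction

The explicit complementary filter of Mahony, Hamel and Pflimlin [2] estimates attitude and gyro bias from direction measurements, using two scalar gains. When the reference directions are fixed and their weighted matrix has distinct eigenvalues, it converges from almost every initial estimate. This holds for all positive gains, whatever the bound on the angular speed.

Less is known when the references move, as bearings to nearby landmarks do. Trumpf et al. [3] treat the case without gyro bias. Grip et al. [4] add a projection to the bias update and obtain semiglobal exponential stability. Gamagedara, Lee and Chang [1] show that the unmodified observer is locally exponentially stable once the proportional gain is large relative to the reference rate. Their gain condition is independent of the angular speed, and their estimate of the region of attraction covers at most $90^\circ$ of attitude error. Their experiment converges from nearly $180^\circ$, which raises the question of how far the guarantee can be enlarged.

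Other designs address the problem differently. Chang and Lee [5] obtain global convergence by leaving $\mathrm{SO}(3)$, and Melis et al. [6] obtain local convergence with Riccati gains. On the negative side, Berkane and Tayebi [7] show that a vanishing gyro disturbance can prevent convergence of the filter without bias estimation. We are not aware of an earlier lower bound, in terms of the angular speed, on the gains needed for almost global convergence.

This paper gives such a lower bound, and an upper bound of the same order, for uniformly separated eigenvalues. If the body may rotate fast enough, arbitrarily slow reference motion can create a second attractor. Hence no gain condition that is independent of the angular speed can make the result of [1] almost global.

The construction uses averaging [8] and the shooting principle of Ważewski [9]. Two of its devices come from magnetic resonance: time-symmetric cycles cancel the leading averaging error [10], and composite pulses cancel the sensitivity to a parameter [11]. The upper bound uses a modified version of the Lyapunov cross term of [1].

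In short, the contribution is the exact order of the bandwidth needed to pass from the local guarantee of [1] to an almost global one.

## II. Problem Formulation

### A. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The hat map satisfies $\hat xy=x\times y$, and $\vee$ is its inverse. Distance on $\mathrm{SO}(3)$ is the rotation angle. For $x\in\mathbb R^3$ and $A\in\mathbb R^{3\times3}$,
$$\operatorname{tr}[\hat xA]=-x\cdot(A-A^T)^\vee,\qquad(\hat xA+A^T\hat x)^\vee=(\operatorname{tr}[A]I-A)x.\tag{1}$$
All proofs are given in the Appendix.

### B. Attitude Observer Tuning Problem

The attitude satisfies $\dot R=R\hat\Omega$. The measurements are $\Omega_z=\Omega+\gamma$, with a constant bias $\gamma$, and $b_i=R^Ts_i$, for finitely many known unit vectors $s_i(t)$. Given fixed weights $w_i>0$ and gains $k_R,k_\gamma>0$, the observer of [1], [2] is
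$$\dot{\bar R}=\bar R[\Omega_z-\bar\gamma-k_Re_R]^\wedge,\qquad\dot{\bar\gamma}=k_\gamma e_R,\qquad e_R=\sum_iw_i\bar R^Ts_i\times b_i.$$
Both $k_R$ and $\sqrt{k_\gamma}$ have the units of a frequency, and we call
$$\omega=k_R+\sqrt{k_\gamma}$$
the *bandwidth*. Let $G=\sum_iw_is_is_i^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ and unit eigenvectors $n_1,n_2,n_3$. A smooth motion $(R(t),s_i(t))$ is *admissible* if the following hold at all times.

**Assumption 1.** $\|\Omega\|\le B$.

**Assumption 2.** $\lambda_1-\lambda_2\ge c$ and $\lambda_2-\lambda_3\ge c$.

**Assumption 3.** $\|\dot G\|\le d$ and $|\dot\lambda_j|\le\ell$ for each $j$, where $d>0$ and $0\le\ell\le d$.

The constant $c>0$ is fixed, and we suppose that some configuration of directions satisfies Assumption 2 with strict inequalities. Two references can suffice, as $\lambda_3=0$ is allowed. Assumption 2 is a uniform version of the hypothesis in [2]. It implies the hypothesis $\lambda_2\ge c$ of [1], under which the gain condition of [1] reads
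$$k_R>2d/c^2.\tag{2}$$
Since $|\dot\lambda_j|\le\|\dot G\|$, the choice $\ell=d$ adds no restriction. The choice $\ell=0$ covers references that undergo a common rotation.

The gains are *almost globally convergent* if, for every admissible motion, the estimation errors tend to zero from almost every $(\bar R(0),\bar\gamma(0))$. We wish to find the least bandwidth of such gains.

## III. Bandwidth of the Attitude Observer on SO(3)

### A. Error Variables

Define
$$Q=R\bar R^T,\qquad y=\bar\gamma-\gamma,$$
$$\Psi=\operatorname{tr}[G(I-Q)],\qquad g=(QG-GQ^T)^\vee,\qquad H=\operatorname{tr}[QG]I-QG.$$
Then $g=-Re_R$, and the error dynamics are
$$\dot Q=(Ry-k_Rg)^\wedge Q,\qquad\dot y=-k_\gamma R^Tg.\tag{3}$$

**Lemma 1.** *Under Assumption 2, the following hold.*

(i) *The derivatives of $\Psi$ and $g$ along $\delta Q=\hat\xi Q$ are $g\cdot\xi$ and $H\xi$.*

(ii) *The zeros of $g$ are $D_0=I$ and $D_j=\exp(\pi\hat n_j)$, $j=1,2,3$. The critical values $\psi_0=0$ and $\psi_j=2(\operatorname{tr}G-\lambda_j)$ differ pairwise by at least $2c$.*

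(iii) *Each $H_j=H(D_j)$ is symmetric, with eigenvalues of modulus between $c$ and $\operatorname{tr}G$. The matrix $H_0$ is positive definite. For $j\ge1$, $n_j$ is an eigenvector of $H_j$ with a negative eigenvalue, and $H_1$ is positive definite on $n_1^\perp$. Also, $\|g\|$ is uniformly comparable to the distance from $Q$ to the nearest $D_j$.*

(iv) *If $Q=\exp(\theta\hat a)$ with $\|a\|=1$, then*
$$g=\sin\theta\,H_0a+(1-\cos\theta)\,Ga\times a.$$

By (i), the energy used in [1] satisfies
$$\frac{d}{dt}\Big(\Psi+\frac{\|y\|^2}{2k_\gamma}\Big)=-k_R\|g\|^2+\operatorname{tr}[\dot G(I-Q)].\tag{4}$$

### B. Lower and Upper Bounds

Fix a smooth path of configurations $s_i(h)$, $h\in[0,1]$, that satisfies Assumption 2 and along which $\lambda_1$ is not constant. It may be arbitrarily short. To obtain one, start from a configuration with strict gaps, pick an $s_i$ that is not parallel to $n_1$, and tilt it toward the line spanned by $n_1$. This increases $n_1^TGn_1$, and hence $\lambda_1$.

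**Theorem 1.** *There is a constant $C_1$, depending only on the weights, $c$ and the path, with the following property. Suppose that $k_RB^2\ge C_1\omega^3$ and that*
$$\text{(a)}\quad\ell B^2\ge C_1\omega^3\qquad\text{or}\qquad\text{(b)}\quad dB\ge C_1\omega^2.$$
*Then there is a periodic admissible motion for which (3) has a locally exponentially stable periodic solution with*
$$\omega\le\|y(t)\|\le C_1\omega\quad\text{for all }t.$$
*Its attitude error is below $10^\circ$ at some times, and above $170^\circ$ for at least a fraction $1/C_1$ of each period.*

*In case (a), the references are $s_i(h(t))$ with $|\dot h|\le C_1\omega^3/B^2$. In case (b), they are a common rotation of one fixed configuration.*

We call such a solution a *false lock*. It attracts an open set of initial estimates.

**Theorem 2.** *For each $K>0$ there is a constant $C_2$, depending only on the weights, $c$ and $K$, with the following property. Suppose that $k_\gamma\le Kk_R^2$ and*
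$$k_R\ge C_2\,\omega_*,\qquad\omega_*=d+(dB)^{1/2}+(\ell B^2)^{1/3}.$$
*Then, for every admissible motion, $(Q,y)=(I,0)$ is locally exponentially stable and attracts almost every initial condition.*

**Corollary 1.** *Under Assumptions 1–3, the following hold.*

(i) *The infimum of $\omega$ over almost globally convergent gains satisfying (2) lies between $\omega_*/C$ and $C\omega_*$, where $C$ depends only on the weights and $c$.*

(ii) *Fix any positive gains, and let $\ell=d$. There is a constant $C$ such that, for all large $B$, the gains are almost globally convergent if $d\le B^{-2}/C$, and are not if $d\ge CB^{-2}$. For $\ell=0$, or for rigidly rotating references, the same holds with $B^{-1}$ in place of $B^{-2}$.*

The exponents have a simple heuristic explanation when $k_R$ is comparable to $\omega$. If $R(t)$ runs at speed $B$ around a loop with zero mean, a bias error $y$ causes an attitude ripple of size only $\|y\|/B$. The dissipation in (4) is then of order $\omega\|y\|^2/B^2$. Changing the loop exposes the stored bias error, which can carry $Q$ between $I$ and $D_1$ if $\|y\|$ is a large multiple of $\omega$. At $D_1$, a changing eigenvalue supplies power of order $\ell$, and a rigid oscillation of the references supplies power of order $d\|y\|/B$. Balancing supply and dissipation gives (a) and (b).

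The main difficulty is to make this cycle attracting, since it spends a long time at the saddle $D_1$. The proof steers toward the saddle so that both the trajectory and its derivative with respect to the bias avoid the unstable direction.

In summary, Theorem 1 limits improvements of [1] in three ways:

(i) No gain condition independent of $B$ gives almost global convergence, even for rigidly rotating references.

(ii) When $k_\gamma$ is comparable to $k_R^2$, the bias error radius of order $\sqrt{k_\gamma}$ guaranteed in [1] is optimal, up to a constant, among guarantees independent of $B$.

(iii) A bias projection does not remove the false lock if it is inactive on a ball about the origin of radius greater than $\|\gamma\|+C_1\omega$.

These are worst-case statements. We do not compute the constants, and the basin of the false lock may be very thin. Theorem 2 is not uniform as $k_\gamma/k_R^2\to\infty$, but Corollary 1 does not need that limit.

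## IV. Example

Take the data of [1]: landmarks at $(5,0,1)$ and $(7,-2,0)$, gravity direction $e_3$, weights $(1,1,2)$, and gains $k_R=2.53$, $k_\gamma=1.65$. Let the vehicle be at $(5,0,h)$, where $0\le h\le h_0$ for a fixed $h_0\in(0,1/2]$. Then
$$G=3e_3e_3^T+s_2s_2^T,\qquad s_2=\frac{(2,-2,-h)}{\sqrt{8+h^2}}.$$
The eigenvalues are $0$ and $2\pm\sqrt{1+3h^2/(8+h^2)}$. Thus Assumption 2 holds with $c=0.95$, and $\lambda_1$ is not constant.

At constant height, the observer converges almost globally for every bounded angular velocity. Theorems 1 and 2 give a constant $C=C(h_0)$ such that, for all large $B$, this remains true whenever $|\dot h|\le B^{-2}/C$, while some periodic motion with $|\dot h|\le CB^{-2}$ has a false lock. Only one reference direction moves, and (2) holds by a margin that grows without bound with $B$.

## Appendix

### A. Proof of Lemma 1

Part (i) follows from (1), and (iv) follows from Rodrigues' formula.

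If $g=0$, then $QG$ is symmetric, so $G^2=(QG)^2=QG^2Q^T$. As $G^2$ has distinct eigenvalues, $Q$ is diagonal in the eigenbasis of $G$. This gives (ii).

The eigenvalues of $H_0$ are $\operatorname{tr}G-\lambda_i$. For $j\ge1$, those of $H_j$ are $\lambda_j-\operatorname{tr}G$, along $n_j$, and $\lambda_j-\lambda_i$ for $i\ne j$. The zeros of $g$ are therefore nondegenerate. The last claim of (iii) follows by compactness of $\mathrm{SO}(3)$ and of the set of allowed $G$. ∎

### B. Proof of Theorem 1

Rescale time so that $\omega=1$, and write
$$p=k_R\le1,\qquad k=k_\gamma\le1,\qquad\nu=\frac1{pB^2}.$$
By hypothesis $\nu\le1/C_1$, and $1/B\le\sqrt\nu$. Until the final step, all constants are independent of $p$, $k$ and $B$.

Let $f=\operatorname{tr}G-\lambda_1\ge c$. In case (a), shorten the path so that $H_1$ varies by at most $c/4$ in norm and the endpoints $G_\pm$ have $f_+>f_-$. Set $\Delta=f_+-f_-$. In case (b), let $G_-=G_+$ be any point of the path, and set $\Delta=f_+/2$. In both cases define $\vartheta\in(0,\pi/2)$ by
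$$f_+(1-\cos\vartheta)=\Delta.$$

We construct cycles of two kinds, *charging* and *discharging*. Put $G^\uparrow=G_-$ for a charging cycle and $G^\uparrow=G_+$ for a discharging one, and let $f^\uparrow$ be the corresponding value of $f$. Put $m=2\Delta$ for a charging cycle in case (b), and $m=0$ otherwise.

#### 1) An ideal cycle

Fix $y_0\ne0$. Let $\beta=\|y_0\|$ and $q_0=y_0/\beta$, and complete $q_0$ to an orthonormal basis $q_0,q_1,q_2$. These quantities define the input and remain fixed when the initial state is varied.

For the moment, allow $R$ in (3) to be any matrix. With $G$ constant, define two ideal moves.

- A *kick* $v\in\mathbb R^3\setminus\{0\}$ uses $R=n_1v^T/\|v\|$ for time $\|v\|/\beta$.
- A *wait* $\tau$ uses $R=0$ for time $\tau/p$.

By Lemma 1(iv), both preserve the circle $Q=\exp(\theta\hat n_1)$. The ideal cycle starts from $\theta=0$ and a bias error $y$, and has three parts.

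- *Lift*, at $G^\uparrow$, with parameter $\alpha=(v,\tau)$: kick $2\pi q_0$, wait $\tau$, kick $v$.
- *Transfer*: change $G$ to $G_+$, reset $\theta$ to $\pi$, and add $(km/\beta)q_0$ to the bias error.
- *Descent*, at $G_+$: apply the kicks $-\pi q_0$, $Nq_1$, $Nq_2$ and $(2\pi N+\vartheta)q_0$, separated by waits $\tau_1$. Here $N$ is a positive integer.

Let $\Gamma(\alpha)=(\theta-\pi,\partial\theta/\partial y)\in\mathbb R^4$, evaluated at the end of the lift for $y=y_0$. Let $F(y)$ be the bias error at the end of the cycle.

**Lemma 2.** *There are $N$, $\tau_1$, $\beta_0\ge4$ and $\sigma\in(0,1)$ such that the following hold for $\beta\in[\beta_0,2\beta_0]$.*

(i) *$\Gamma$ has a zero $\alpha^*$ and a Lipschitz local inverse on a ball about $0$, with uniform radius and Lipschitz constant.*

(ii) *For $\alpha=\alpha^*$,*
$$\|DF(y_0)\|_2\le1-2\sigma k,\qquad\pm(\|F(y_0)\|-\beta)\ge2\sigma k,$$
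*with the plus sign for charging. Starting from $y_0$, the bias error stays within distance $1$ of $y_0$, and the final attitude error is less than $1.8$ radians.*

*Proof.* Write the initial bias error as $\beta q$ and the current one as $\beta q+(k/\beta)u$. During a kick, with time rescaled to $\varsigma\in[0,1]$,
$$\frac{d\theta}{d\varsigma}=v\cdot\Big(q+\frac k{\beta^2}u\Big)-\frac p\beta\|v\|f\sin\theta,\qquad\frac{du}{d\varsigma}=-f\sin\theta\;v.$$
A wait is the time-$\tau$ map of $\theta'=-f\sin\theta$, and the transfer adds $mq_0$ to $u$.

These maps depend smoothly on $k/\beta^2$ and $p/\beta$. As $\beta\to\infty$, they therefore converge with their derivatives, uniformly in $p,k$, to a limit in which a kick acts by
$$\theta\mapsto\theta+v\cdot q,\qquad u\mapsto u-fv\int_0^1\sin(\theta+\varsigma\,v\cdot q)\,d\varsigma.\tag{5}$$
By rotational symmetry in $y$, no estimate depends on the basis $q_0,q_1,q_2$.

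In the limit, at $q=q_0$, the lift ends with
$$(\theta-\pi,\nabla_q\theta)=(\pi+v\cdot q_0,\;v+2\pi e^{-f^\uparrow\tau}q_0).$$
This vanishes at $v=-\pi q_0$, $\tau=(\log2)/f^\uparrow$. Its derivative there,
$$(\delta v,\delta\tau)\mapsto(\delta v\cdot q_0,\;\delta v-\pi f^\uparrow\delta\tau\,q_0),$$
is invertible. The inverse function theorem gives (i) for any sufficiently large fixed $\beta_0$.

At this zero, summing the increments in (5) and the transfer gives the final value
$$u(q_0)=(-2f^\uparrow+m+2f_+-\Delta)q_0=\pm\Delta q_0.$$
At $q=q_0$, the three waits of the descent occur at $\theta=0$, so each multiplies $\nabla_q\theta$ by $e^{-f_+\tau_1}$. Hence, as $\tau_1\to\infty$, the derivative $Du(q_0)$ tends to
$$E-f_+\Big[\frac{N^2}2(q_1q_1^T+q_2q_2^T)+\big((2\pi N+\vartheta)\sin\vartheta+\cos\vartheta-1\big)q_0q_0^T\Big].$$
Here $E$ comes from the lift and the first kick of the descent, and is independent of $N$. Choose $N$, and then $\tau_1$, so that the symmetric part of $Du(q_0)$ is at most $-2I$ for both kinds of cycle.

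For finite $\beta$ we have $F(y)=y+(k/\beta)u_\beta(y/\beta)$, where $u_\beta\to u$ in $C^1$ near $q_0$. For large $\beta$ it follows that
$$\|DF(y_0)\|_2\le1-\frac k{2\beta^2},\qquad\pm(\|F(y_0)\|-\beta)\ge\frac{k\Delta}{2\beta}.$$
The bias error moves by $O(1/\beta)$, and the final attitude error tends to $\vartheta<\pi/2$. Choosing $\beta_0$ and then $\sigma$ proves (ii). ∎

#### 2) Realization by rotations

Define
$$\rho(\varphi)=\exp(|\varphi|\hat e_1)\exp(2|\varphi|\hat e_2),\qquad|\varphi|\le2\pi,$$
and extend it with period $4\pi$. This loop is even, starts at $I$, and has angular speed $\sqrt5$. Its mean is $e_1e_1^Te_2e_2^T=0$.

A *hold* is the motion $R=\rho(t/\epsilon)$ for a whole number of periods, with $\epsilon\in[6/B,24/B]$. Its angular speed is less than $B/2$. Every duration used below can be obtained by adjusting $\epsilon$, once $B$ is large.

Use coordinates $Q=\exp(\hat x)D_j(t)$, with $j=0$ or $1$, and put $z=(x,y)$. During a hold, (3) has the form
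$$\dot z=\mathcal X_0(t,z)+\mathcal X_1(t/\epsilon,t,z).$$
Here $\mathcal X_0$ is the vector field for $R=0$, and $\mathcal X_1$ is linear in $\rho$.

**Lemma 3.** *Suppose the first two time derivatives of $G$ are bounded. On $\|x\|\le2$, $\|y\|\le3\beta_0$, there is a change of variables that is $O(\epsilon)$-close to the identity in $C^2$, equals the identity at both ends of the hold, and gives*
$$\dot z=\mathcal X_0(t,z)+\epsilon^2(E_1,kE_2).\tag{6}$$
*The functions $E_1,E_2$ and their first derivatives in $z$ are uniformly bounded.*

*Proof.* Substitute $z+\epsilon\chi_1+\epsilon^2\chi_2$ for $z$, where $\chi_1,\chi_2$ vanish at phase $\varphi=0$ and
$$\partial_\varphi\chi_1=\mathcal X_1,\qquad\partial_\varphi\chi_2=D(\mathcal X_0+\mathcal X_1)\chi_1-D\chi_1\,\mathcal X_0-\partial_t\chi_1.$$
Since $\mathcal X_1$ is even in $\varphi$ with zero mean, $\chi_1$ is odd and periodic. The second right-hand side is then odd and periodic, so $\chi_2$ is periodic too.

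These choices cancel $\mathcal X_1$ and all terms of order $\epsilon$. Taylor's formula leaves a remainder of order $\epsilon^2$ in $C^1$. The $y$-component of $\mathcal X_0$ is zero, and those of $\mathcal X_1,\chi_1,\chi_2$ contain the factor $k$. The $y$-component of the remainder therefore contains it as well. ∎

Each ideal move is a map
$$(Q,y)\mapsto\big(\mathcal P(Q,y),\;y+k\,\mathcal U(Q,y)\big),\tag{7}$$
with $\mathcal P,\mathcal U$ uniformly bounded in $C^2$. We realize it by a motion from $R=I$ to $R=I$, of speed at most $B/2$, for which $\mathcal P,\mathcal U$ converge to their ideal values in $C^1$ as $\nu\to0$.

For a wait, use a hold of the same duration. In the slow time $pt$, the perturbation in (6) is $(O(\nu),O(k\nu))$. By Lemma 1(iv), the ideal error angle obeys $\theta'\le-c\sin\theta$. Gronwall's inequality thus gives the required convergence for initial errors up to $1.9$ radians.

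For a kick, choose $R_v\in\mathrm{SO}(3)$ with $R_vv=\|v\|n_1$. Move from $I$ to $R_v$ in time $O(1/B)$, make whole turns of $\exp(\varphi\hat n_1)R_v$ at a speed between $B/8$ and $B/2$, and return to $I$ in time $O(1/B)$. The mean over a turn is $A=n_1v^T/\|v\|$, so
$$\sup_t\Big\|\int_0^t(R-A)\,dt'\Big\|=O(1/B).$$
The equations for $Q$ and $(y-y(0))/k$, and their variational equations, are affine in $R$ with uniformly bounded smooth coefficients. Integration by parts and Gronwall's inequality give an $O(1/B)$ error in $C^1$.

Keeping the numbers of turns and periods fixed, we can make the realized lift depend continuously on $\alpha$ near $\alpha^*$.

#### 3) The actual cycle

In the chart at $I$, set
$$\mathcal S=\{\|x\|\le r,\ \beta_0\le\|y\|\le2\beta_0\},\qquad\|(\xi,\eta)\|_k=k\|\xi\|+\|\eta\|.$$

**Lemma 4.** *For small $r$ and then large $C_1$, every $z_0\in\mathcal S$ has an associated motion from $(R,G)=(I,G_+)$ back to the same attitude and reference configuration, whose flow map $\Phi$ satisfies*
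$$\Phi(z_0)\in\mathcal S,\qquad\|D\Phi(z_0)\|_k\le1-\sigma k/2.$$
*The motion is piecewise smooth and satisfies Assumptions 1–3.*

*Proof.* Constants in $O(\cdot)$ are independent of $r$. We write $o(1)$ for a quantity that tends to zero as $\nu\to0$ with $r$ fixed, uniformly in the other data. Set
$$T=r^2B^2,\qquad S=pT=r^2/\nu,\qquad L=2(\operatorname{tr}G+2)/c.$$
For $z_0=(x_0,y_0)$, use a charging cycle if $\|y_0\|\le3\beta_0/2$, and a discharging cycle otherwise. The motion has four stages:

1. Hold for time $LT$, while $G$ moves from $G_+$ to $G^\uparrow$.
2. Perform the lift, with a parameter $\alpha$ to be chosen.
3. Hold for time $T$, while $G$ returns to $G_+$.
4. Perform the descent and one more wait.

The references move along the fixed path, with a fixed smooth profile that is constant near its ends, stretched to the duration of the hold. In case (a) this gives $|\dot h|,\|\dot G\|=O(1/T)$, so $\|\dot G\|\le\ell$ for large $C_1$. In case (b) the references are so far constant, and an oscillation will be added in Stage 3.

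We follow the state together with its derivative with respect to the initial bias error. Put
$$X=\frac{\partial x}{\partial y_0},\qquad Y=\frac{\partial y}{\partial y_0},\qquad Z=[x,X],\qquad\mathcal Y=[y,Y].$$
In Stages 1 and 3, use the variables of Lemma 3, centered at $D_0$ and $D_1$ respectively. Primes denote derivatives in the slow time $pt$. While $\|Z\|\le2r$ and $\mathcal Y$ is bounded, (6) and its variational equation give
$$Z'=-H_jZ+O(\|Z\|^2)+o(1),\qquad\mathcal Y'=O(k\nu).\tag{8}$$
The $o(1)$ term includes the motion of $D_1$, which contributes $O(1/S)$. By (8), $\mathcal Y$ changes by only $O(kr^2)$ during either hold, so it does remain bounded.

*Stage 1.* Initially $Z=[x_0,0]$. Since $H_0\ge cI$, we have $\|Z\|\le r$ throughout. At the end,
$$Z=o(1),\qquad\mathcal Y=[y_0,I]+O(kr^2).$$

*Stage 2.* Let $n_1$ be the top eigenvector of $G^\uparrow$. In the chart at $D_1$, split $Z$ into $Z_u=n_1^TZ\in\mathbb R^4$ and $Z_s=Z-n_1Z_u$. Take $\alpha=\Gamma^{-1}(\zeta)$ with $\|\zeta\|\le2r$, so that $\alpha-\alpha^*=O(r)$. By (7), the lift ends with
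$$Z_u=\zeta+O(r^2)+o(1),\qquad Z_s=O(r^2)+o(1).\tag{9}$$
Moreover, $\mathcal Y$ is within $k(O(r)+o(1))$ of its ideal value for $\alpha^*$. Take $r$ and then $\nu$ small enough that the errors in (9) are less than $r/2$.

*The oscillation in case (b).* If $m\ne0$, rotate all references by $\exp(\hat\phi(t))$ during Stage 3, keeping the chart fixed. By rotational equivariance and Lemma 1(i), the change in $g$ at $D_1$ is $-P\phi+O(\|\phi\|^2)$, where $P=H_1(I-D_1)$. The derivative of this change with respect to $x$ is $O(\|\phi\|)$.

The matrix $P$ is positive semidefinite, with kernel spanned by $n_1$. The mean $M$ of $\rho^TP\rho$ is positive definite. Indeed, a unit vector $a$ in its kernel would make $\rho(\varphi)a$ constantly equal to $n_1$ or to $-n_1$, whereas $\rho$ has zero mean. Choose
$$\phi(t)=\frac m{\beta T}\big(\rho(t/\epsilon)-I\big)M^{-1}q_0.$$
This vanishes at both ends of the hold. The eigenvalues of $G$ stay constant, and $\|\dot G\|=O(1/(r^2B))\le d/2$ for large $C_1$.

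The added term in $Z'$ is $O(1/T)=o(1)$, so the first equation of (8) still holds. While $\|Z\|\le2r$, the added term in $\dot{\mathcal Y}$ is
$$k[\rho^TP\phi,\,0]+\frac kT\big(O(r)+o(1)\big).$$
It keeps $\mathcal Y$ bounded, and its integral over the hold is
$$[(km/\beta)q_0,\,0]+k(O(r)+o(1)).$$
This realizes the translation in the ideal transfer.

*Stage 3.* Consider the box $\|Z_u\|\le r$, $\|Z_s\|\le r$. By Lemma 1(iii), (8) and the bound $c/4$ on the variation of $H_1$, on its boundary we have
$$\langle Z_u,Z_u'\rangle\ge cr^2/2\ \text{ if }\|Z_u\|=r,\qquad\langle Z_s,Z_s'\rangle\le-cr^2/2\ \text{ if }\|Z_s\|=r.$$
Thus a trajectory can leave only through $\|Z_u\|=r$, and it crosses that face transversally.

Suppose that for every $\|\zeta\|\le2r$ there were a time in Stage 3 with $\|Z_u\|\ge r$. The value of $Z_u/\|Z_u\|$ at the first such time would define a continuous map from the closed four-dimensional ball to the unit sphere. For $\|\zeta\|=2r$ this time is zero, and (9) shows that the value has positive inner product with $\zeta$. The map would then have degree one on the boundary, which is impossible.

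We may therefore fix $\alpha$ so that $Z$ stays in the box. At the end of Stage 3, $Z=O(r)$, and $\mathcal Y$ is within $k(O(r)+o(1))$ of its ideal value after the transfer.

*Stage 4.* The ideal descent starts from $Z=0$. By (7), the actual descent ends with
$$\mathcal Y=[F(y_0),DF(y_0)]+k(O(r)+o(1)).\tag{10}$$
The attitude error is then below $1.9$ radians, and $X$ is bounded. A final wait, of slow duration depending on $r$ but not on $p,k,B$, gives $\|Z\|\le r$ in the chart at $I$ and preserves (10). For small $r$ and $\nu$, Lemma 2 now yields $\Phi(z_0)\in\mathcal S$ and the final bounds
$$\|X\|_2\le r\le\sigma/2,\qquad\|Y\|_2\le1-\sigma k.\tag{11}$$

*Contraction.* Let $(\xi,\eta)$ solve the variational equation with initial value $(\xi_0,\eta_0)$. During Stage 1, write
$$(\xi,\eta)=(Xa,Ya)+(\tilde\xi,0),\qquad a=Y^{-1}\eta.$$
The blocks of the slow-time Jacobian satisfy $A_{11}=-H_0+O(r)+o(1)$ and $A_{21}=O(k\nu)$. Since $(X,Y)$ also solves the variational equation,
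$$a'=Y^{-1}A_{21}\tilde\xi,\qquad\tilde\xi'=(A_{11}-XY^{-1}A_{21})\tilde\xi.$$
Hence $\tilde\xi$ decays at rate at least $c/2$. At the end of Stage 1,
$$\|\tilde\xi\|\le e^{-cLS/2}\|\xi_0\|,\qquad\|a-\eta_0\|=O(k\nu)\|\xi_0\|.$$

Propagate the two summands separately from here. By (11), the first ends with $\|\cdot\|_k$-norm at most $(1-\sigma k/2)\|a\|$. For the second, Stages 2 and 4 multiply this norm by factors bounded for fixed $r$, by (7). Stage 3 multiplies it by at most $e^{(\operatorname{tr}G+1)S}$. By the choice of $L$, the second summand ends with norm at most $C(r)e^{-S}k\|\xi_0\|=o(1)k\|\xi_0\|$. The final norm of $(\xi,\eta)$ is therefore at most
$$(1-\sigma k/2)\|\eta_0\|+o(1)k\|\xi_0\|\le(1-\sigma k/2)\|(\xi_0,\eta_0)\|_k.$$
This proves the lemma. ∎

#### 4) Closing the orbit

Now fix $p$, $k$ and $B$. The cycles have uniformly bounded durations, and the state derivatives of the vector field (3) are bounded on bounded sets, uniformly in the motion. The cycle maps therefore have uniformly bounded second derivatives near their base points. Consequently, there are $\varrho>0$ and $\kappa<1$ such that each is $\kappa$-Lipschitz in $\|\cdot\|_k$ on the $\varrho$-ball about its base point.

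Iterating Lemma 4 gives points $z_0,z_1,\ldots$ in the compact set $\mathcal S$. Choose $i<j$ with $\|z_i-z_j\|_k<(1-\kappa)\varrho$. The composition of cycles $i,\ldots,j-1$ is a contraction of the closed $\varrho$-ball about $z_i$ into its interior. Repeating these cycles periodically gives a locally exponentially stable periodic solution.

For small $r$ and $\varrho$, this solution has $\beta_0/2<\|y\|<3\beta_0$. Its attitude error is below $10^\circ$ in Stage 1 and above $170^\circ$ in Stage 3. For small $\nu$, Stage 3 occupies at least a fraction $1/(L+2)$ of the time.

Finally, mollify $R$ and project it back to $\mathrm{SO}(3)$, and mollify $\phi$ in case (b). The margins $B/2$ and $d/2$ keep the motion admissible. Since (3) involves no derivatives of $R$ or $G$, the period map changes arbitrarily little in $C^1$, and the attracting solution persists. Undoing the time scaling and enlarging $C_1$ completes the proof. ∎

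### C. Proof of Theorem 2

Rescale time so that $k_R=1$, write $k=k_\gamma\le K$, and replace $B$ by $\max\{B,1\}$. Then
$$\varepsilon=(\ell+d^2)B^2$$
can be made arbitrarily small by increasing $C_2$. Below, $a$ and $C$ denote positive constants depending only on the weights, $c$ and $K$. We choose a small $r$, then $\delta\ll r^3$, and then $\varepsilon\ll\delta^2$.

#### 1) A Lyapunov function

Put $\Lambda^2=B^2+\|y\|^2$ and $y_B=\|y\|/\Lambda\le1$, and define
$$V=\Psi+\frac{\|y\|^2}{2k}-\mu\chi,\qquad\chi=\frac{g^THRy}{\Lambda^2}.$$
Note that $|\chi|\le C\min\{1,\|g\|\|y\|\}$. Along (3),
$$\dot g=H(Ry-g)+g_t,\qquad\|g_t\|\le Cd\|I-Q\|,$$
$$\|\dot H\|\le C(1+\|y\|),\qquad\Big\|\frac d{dt}(Ry)\Big\|\le B\|y\|+K\|g\|.$$
Lemma 1(iii) gives $\|HRy\|\ge(c-C\|g\|)\|y\|$. Differentiating $\chi$ and applying Young's inequality, we obtain
$$\dot\chi\ge\tfrac12c^2y_B^2-C(\|g\|+\|g_t\|)y_B-C\|g\|^2\ge\tfrac14c^2y_B^2-C\|g\|^2-C\|g_t\|^2.$$
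For $j\ge1$ we have $\operatorname{tr}[\dot G(I-D_j)]=\dot\psi_j=-2\dot\lambda_j$. The last term of (4) thus has modulus at most $2\ell+Cd\|g\|$. For a small fixed $\mu>0$, it follows that
$$\frac d{dt}(V-\psi_j)\le-a(\|g\|^2+y_B^2)+C\varepsilon/B^2,\qquad j=0,\ldots,3.\tag{12}$$

Near $Q=I$, the last term of (4) is $O(d\|g\|^2)$, and $g_t=O(d\|g\|)$. There,
$$\dot V\le-a(\|g\|^2+y_B^2),\tag{13}$$
and $V$ is comparable to $\|g\|^2+\|y\|^2/k$. This proves local exponential stability.

#### 2) Every solution settles near one critical point

We claim that, for all large times, there are a function $U\in\{V,\Psi\}$ and a set $\mathcal N$ with the following properties.

- Outside $\mathcal N$, every $U-\psi_j$ has derivative at most $-a\|g\|^2-\kappa$, for some $\kappa>0$.
- On $\mathcal N$, $\|g\|\le C\sqrt\delta$ and $|U-\psi_j|\le C\delta$, where $D_j$ is the nearest critical point.

If $k\ge\delta$, take $U=V$ and $\mathcal N=\{\|g\|\le\delta,\ \|y\|\le\delta\}$. Outside this set, $\|g\|^2+y_B^2\ge\delta^2/(2B^2)$, so the claim follows from (12).

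If $k<\delta$, the same estimate shows that eventually $V\le C+\delta^2/(2k)$, and hence $\|y\|^2\le C\delta$. Then
$$\frac d{dt}(\Psi-\psi_j)\le-\tfrac12\|g\|^2+C\delta.$$
Take $U=\Psi$ and $\mathcal N=\{\|g\|^2\le C'\delta\}$ for a large constant $C'$. This proves the claim.

The four bands $|U-\psi_j|\le C\delta$ are disjoint. Outside them, every $U-\psi_j$ decreases at rate at least $\kappa$. A solution can therefore leave a band only downward, and cannot return to it. As $U$ is bounded below, the solution eventually stays in one band, with index $j$, and visits $\mathcal N$ at arbitrarily late times. At these visits, $Q$ is within $r/2$ of $D_j$.

At late times $\|y\|\le C$, so $Q$ and $D_j$ have bounded speed. A passage from distance $r/2$ to distance $r$ would take time at least $ar$, with $\|g\|\ge ar$. It would lower $U-\psi_j$ by at least $ar^3$, which exceeds the width of the band. Hence $Q$ eventually stays within $r$ of $D_j$.

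We also have $\|y\|\le Cr$ eventually. This was already shown for $k<\delta$. For $k\ge\delta$, the band condition gives $\|y\|^2\le C(\delta+r^2+r\|y\|)$. If $j=0$, then (13) gives exponential convergence.

#### 3) The other critical points capture a null set

Let $j\ge1$ and write $Q=\exp(\hat x)D_j(t)$. On $\mathcal B=\{\|x\|\le r,\ \|y\|\le Cr\}$,
$$\dot x=-H_jx+Ry+N_1(t,x,y),\qquad\dot y=-kR^T\big(H_jx+N_2(t,x)\big),$$
where $N_1,N_2$ have Lipschitz constants $O(r+d)$ in the state. Also $\|\dot H_j\|\le Cd$.

For the difference $(\xi,\eta)$ of two solutions in $\mathcal B$, put $W=\xi^TH_j\xi+\|\eta\|^2/k$. The terms containing $\xi^TH_jR\eta$ cancel, leaving
$$\dot W\le-2c^2\|\xi\|^2+C(r+d)\big(\|\xi\|^2+\|\xi\|\|\eta\|\big).$$
If $W<0$, then $\|\eta\|\le C\|\xi\|$ and $|W|\le C\|\xi\|^2$. For small $r$ and $d$, this gives $\dot W\le aW$, so $W\to-\infty$. That is impossible for two solutions that remain in $\mathcal B$.

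Consider the closed set of states at time $t_0$ whose solutions remain in $\mathcal B$ for all $t\ge t_0$. Since $n_j^TH_jn_j<0$, this set meets each line parallel to $(n_j(t_0),0)$ at most once. It is null by Fubini's theorem.

Solutions of (3) exist for all time because $\dot y$ is bounded, and the flow maps are diffeomorphisms. Pulling these null sets back to time zero, for integer $t_0$ and $j=1,2,3$, shows that the initial conditions that fail to converge form a null set. ∎

### D. Proof of Corollary 1

For the upper bound in (i), apply Theorem 2 with $K=1$, $k_R=\max\{C_2,3/c^2\}\,\omega_*$ and $k_\gamma=k_R^2$.

For the lower bound, fix one path in Theorem 1. Let $\omega_0\ge\omega_*/3$ be the largest of the three terms of $\omega_*$. Suppose that (2) holds and $\omega\le\varepsilon\omega_0$ for a small constant $\varepsilon$. Since $\omega>2d/c^2$, we have $\omega_0\ne d$.

If $\omega_0^3=\ell B^2$, condition (a) of Theorem 1 holds. If $\omega_0^2=dB$, condition (b) holds, and $B\ge\omega_0$ because $d\le\omega_0$. In both cases $dB^2\ge\omega_0^3$, so
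$$k_RB^2>2\omega_0^3/c^2\ge C_1\omega^3.$$
Theorem 1 gives a false lock, and the gains are not almost globally convergent.

For (ii), apply Theorem 2 with $K=k_\gamma/k_R^2$, together with Theorem 1. For fixed gains, the condition $k_RB^2\ge C_1\omega^3$ holds for all large $B$. ∎
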